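# Random Orderings Are Optimal: The Sampling Complexity of Permutation-Sensitive Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network with a recurrent aggregator becomes permutation-invariant when the aggregator is averaged over all $n!$ orderings of a neighborhood. Practical models average over a few orderings, either random or designed. We determine how many are needed. For ReLU recurrent networks of any fixed, sufficiently large width, invariance up to error $\varepsilon$ on all inputs requires $\Theta(\min\{n^2/\varepsilon^2,\ n!\})$ orderings, for every $n$ and every $\varepsilon\in[0,1/2]$. The lower bound covers every choice of feature-independent orderings and real weights, and it also holds for GRUs and LSTMs. Independent random orderings attain the rate $n^2/\varepsilon^2$. Hence no group or design improves on them by more than a constant factor, unless it uses a constant fraction of all orderings. For networks of width $c$ and $b$-bit precision, the complexity is $\Theta(ncb/\varepsilon^2)$ in a wide range of parameters. The main tool is a recurrent network of constant width whose outputs on the different orderings satisfy a Khintchine inequality. We also show that, with signed weights, exact invariance of all $k$-ary order dependencies takes $\Theta(n^{\lfloor k/2\rfloor})$ orderings for every fixed $k\ge3$.

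## 1 Introduction

The neighbors of a node have no natural order, so the output of a graph neural network (GNN) should not depend on how they are numbered. Recurrent networks are nevertheless attractive aggregators, because they let neighbors interact [2]. Janossy Pooling and Relational Pooling [3, 4] restore invariance by averaging over all $n!$ orderings. Since this average is intractable, they estimate it from random orderings.

Huang et al. [1] proposed to design the orderings instead. Their model, PG-GNN, uses a cyclic group of at most $n$ permutations under which every pair of neighbors becomes adjacent. They estimate that random orderings need about $n\ln n$ trials to do the same. Invariance of these pairwise dependencies serves as their substitute for full invariance, and they leave higher-order dependencies for future work.

This raises a basic question: *how many orderings does a recurrent aggregator need to be nearly invariant, and how many can a good design save?* A large saving is plausible. Designed point sets often beat Monte Carlo integration, and a network of constant width has only constantly many weights with which to defeat a design.

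We show that the saving is at most a constant factor, at every accuracy. For ReLU networks, the best weighted set of $N$ orderings has worst-case error of order $\min\{1,n/\sqrt N\}$ until $N$ reaches a constant fraction of $n!$. Random orderings achieve the same error. In particular, the linear budget sought in [1] cannot give approximate invariance for real-valued networks. At bounded precision a linear budget does suffice, but random orderings then achieve it too.

Designs do help with the more modest goal of making dependencies of bounded order exactly invariant. We determine the optimal number of orderings for this goal as well. It is at most of the order of the square root of the number of dependencies.

## 2 Related Work

**Permutation-Sensitive Aggregation.** Order dependence has been reduced by random sampling [2–4], by regularization [5], and by permutation groups [1]. Quasi-Monte Carlo sets of permutations have been developed for Shapley value estimation [6]. We know of no earlier tight bound on the invariance error of the best set of orderings for recurrent networks.

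**The Cost of Averaging.** Tahmasebi and Weber [7] separate exact from approximate symmetrization on linear function spaces. We study a nonlinear class and measure the error uniformly over inputs. Canonicalization and frames [8, 9] choose the orderings from the features, which is a different model from ours. Classes of pseudo-dimension $D$ are approximated by $O(D/\varepsilon^2)$ random samples [10], and the VC dimension of recurrent networks is studied in [11]. Dimension alone does not give a matching lower bound for designed samples. These can beat the rate $\varepsilon^{-2}$ [12], and the dimension-based lower bound of Hinrichs [13] has order $D/\varepsilon$.

**Permutation Designs.** Covering *consecutive* $k$-tuples is the subject of [19] and is related to Hamilton decompositions of hypergraphs [20]. Balancing the *relative order* of all $k$-tuples gives $k$-rankwise independent families, also called perfect sequence covering arrays. For these, lower bounds of order $n^{\lfloor k/2\rfloor}$ are known [14, 15]. Constructions have size $n^{O(k)}$ [17, 18], and nearly linear size for $k=3$ [16]. If weights are allowed, Carathéodory's theorem gives size $O(n^k)$.

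***Position of This Work.*** Our contributions are (*i*) matching bounds on the sampling complexity of recurrent aggregators at all accuracies; (*ii*) a Khintchine inequality on orderings that is realized at constant width; and (*iii*) signed rankwise independent families of optimal size. Several ingredients are classical. We use the fourth-moment method for lacunary series [21], a random convolutional code in the spirit of tree codes [22], and the bit extraction and sigmoid simulation techniques of [11, 23]. Result (*iii*) combines a truncation like Smolyak's [24] with the riffle shuffle formula of Bayer and Diaconis [25]. Signed weights give a similar saving for spherical designs [26].

## 3 Determining the Sampling Complexity via Recurrent Hashing

We first define the model and state the main theorems. We then describe the hash function behind the lower bounds and the network that computes it.

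### 3.1 Preliminaries

Let $X=(x_1,\dots,x_n)$ be the features of $n$ neighbors, with $x_i\in\mathbb R^c$. For $\pi\in\mathcal S_n$, write $X_\pi=(x_{\pi(1)},\dots,x_{\pi(n)})$. A *simple recurrent network* (SRN) of width $c$ and activation $\varphi$ computes

$$h_t=\varphi(Uh_{t-1}+Wx_t+\beta),\qquad f(X)=\operatorname{clip}(w^\top h_n+w_0).\tag{1}$$

Here $h_t\in\mathbb R^c$, the initial state $h_0$ is a parameter, and clip truncates to $[-1,1]$. GRUs and LSTMs are given the same readout. A *$b$-bit network* is a ReLU SRN whose parameters and features are integers in $[-2^b,2^b]$ and whose states are capped at $2^b$.

A *sampling scheme* is a function $\mu:\mathcal S_n\to\mathbb R$ with $\sum_\pi\mu(\pi)=1$. Negative weights are allowed. Its *size* is the number of orderings of nonzero weight. Put

$$f_\mu(X)=\sum_\pi\mu(\pi)f(X_\pi),\qquad \bar f(X)=\frac1{n!}\sum_\pi f(X_\pi).$$

The *error* of $\mu$ on a class of networks is $\sup_{f,X}|f_\mu(X)-\bar f(X)|$. The *sampling complexity* $N(n,\varepsilon)$ of the class is the least size of a scheme with error at most $\varepsilon$.

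This error measures the failure of invariance. Indeed, $\bar f$ is invariant and equals the average of $f_\mu(X_\sigma)$ over $\sigma\in\mathcal S_n$. So $\sup_{f,X,\sigma}|f_\mu(X)-f_\mu(X_\sigma)|$ lies between the error and twice the error.

Throughout, $c_0$ is an absolute constant. We have not optimized any constants, and $c_0$ is large.

### 3.2 Optimality of Random Sampling

**Theorem 1.** *Fix $c\ge c_0$. For ReLU SRNs of width $c$, every $n\ge1$ and every $\varepsilon\in[0,1/2]$,*

$$2^{-21}\min\Big\{\frac{n^2}{\varepsilon^2},\,n!\Big\}\ \le\ N(n,\varepsilon)\ \le\ \min\Big\{\frac{C_c\,n^2}{\varepsilon^2},\,n!\Big\},$$

*where $C_c$ depends only on $c$. For $\varepsilon>0$, the average over $O_c((n^2+\ln(1/\delta))/\varepsilon^2)$ independent uniform orderings has error at most $\varepsilon$ with probability at least $1-\delta$. The lower bound also holds for tanh SRNs, GRUs and LSTMs of width $c$.*

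At finite precision, the factor $n^2$ is replaced by the number of bits in the neighborhood.

**Theorem 2.** *Let $c_0\le c\le n$, $325\le b\le n$ and $n^{-b/100}\le\varepsilon\le1/2$. For $b$-bit networks of width $c$,*

$$N(n,\varepsilon)=\Theta(ncb/\varepsilon^2),$$

*with absolute implied constants. Independent uniform orderings attain this bound.*

We outline the lower bounds here and give the full proofs in Appendix D. Divide the orderings into $K$ cells according to their first three entries. The feature of the first neighbor can store a table, which lets the network attach an arbitrary sign to each cell.

Suppose that the network could also attach independent random signs to the individual orderings. A typical cell holds $N/K$ sampled orderings of weight $1/N$, so it would have an error of order $1/\sqrt{KN}$. Aligning these errors by means of the table would give a total of $\sqrt{K/N}$.

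The difficulty is to imitate independent signs on up to $n!$ orderings, in one pass and at constant width, when the scheme may have any structure.

### 3.3 Hashing Strategy

Fix $L\le n$, and let $\Omega$ be the set of sequences $\omega=(\omega_1,\dots,\omega_L)$ of distinct elements of $[n]$. Put $B=2^{12}$ and $M=B^{L+1}$. Identify $\mathbb Z_M$ with $\{0,\dots,M-1\}$, and let $|u|_M$ be the distance from $u$ to the nearest multiple of $M$. For $y,z\in\mathbb Z_M^n$, define

$$\theta_t(\omega)=\sum_{r\le t}B^{t-r}y_{\omega_r}\bmod M,\qquad d_t(\omega)=\Big\lfloor \frac{B\,\theta_t(\omega)}M\Big\rfloor,\qquad \zeta(\omega)=\sum_{r\le L}B^{L-r}z_{\omega_r}\bmod M.$$

Let $T(u)=1-4|u|_M/M$ be the triangular wave. Given signs $\xi_{t,d}\in\{\pm1\}$ for $t\in[L]$ and $0\le d<B$, set

$$H(\omega)=T(\zeta(\omega))\prod_{t=1}^L\xi_{t,d_t(\omega)}.\tag{2}$$

**Lemma 3.** *Choose all $y_i$, $z_i$ and $\xi_{t,d}$ independently and uniformly. Then, for every $a\in\mathbb R^\Omega$,*

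$$\mathbb E\,\Big|\sum_{\omega\in\Omega}a_\omega H(\omega)\Big|\ \ge\ \frac{\|a\|_2}{18}.$$

The two factors in Eq. (2) have different roles. The first makes the values $H(\omega)$ exactly orthogonal, but its fourth moments can grow by a factor of up to $2$ per step. The second acts on four sequences as soon as their prefixes stop forming two equal pairs. From then on it damps their contribution by a factor of $4$ per step. The resulting geometric series is bounded independently of $n$ and $L$. Appendix B contains the proof.

### 3.4 Network Architecture

Let $3\le L\le n-5$ and $1\le g\le n$. The *cell* of $\omega\in\Omega$ is

$$C(\omega)=(\omega_1,\ \omega_2\bmod g,\ \omega_3\bmod L).$$

There are $K=ngL$ cells, some of which may be empty. For a cyclic interval $I\subseteq\mathbb Z_M$, possibly all of $\mathbb Z_M$, let $S_I$ equal $1$ on $I$ and $-1$ elsewhere. A *probe* is a function

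$$F(\omega)=s(C(\omega))\;S_I(\zeta(\omega))\prod_{t=1}^L\xi_{t,d_t(\omega)},\tag{3}$$

where $y,z,\xi,I$ and the cell signs $s(\cdot)\in\{\pm1\}$ are arbitrary.

**Lemma 4.** *For every probe $F$ there are a ReLU SRN $f$ of width at most $c_0g$ and features $X$ such that*

$$f(X_\pi)=F(\pi(1),\dots,\pi(L))\quad\text{for all }\pi\in\mathcal S_n.$$

*All parameters, features and states are integers of absolute value at most $2^{12L+25}$. Tanh SRNs, GRUs and LSTMs of width $c_0g$ approximate the same values arbitrarily well.*

The network consists of two modular accumulators, $O(g)$ shift registers and a parity counter (Appendix C).

**Consequence for PG-GNN.** Take $g=1$ and $L=n-5$. Each cell contains at most a fraction $8/K$ of all orderings (Appendix D). Given a scheme of size $N$, assign $+1$ to the cells that it meets and $-1$ to the others, and make the remaining factors of Eq. (3) equal to $1$. Then

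$$f_\mu(X)=1,\qquad \bar f(X)\le-1+\frac{16N}{n(n-5)}.$$

So every scheme of size $o(n^2)$ has error at least $2-o(1)$. This includes the normalized group average of [1]. Repeating the first neighbor at the end of the sequence, as is done there, does not change the output of our network.

### 3.5 Randomized Schemes and Bounded Memory

One may also randomize a design, for example by renumbering the neighbors, and ask only for a small mean squared error on each fixed input. Independent sampling gives mean squared error at most $1/N$. For $N=o(n!)$ this is optimal, including the leading constant.

**Corollary 5.** *Let $n\ge8$, and let $\mu$ be a random scheme of size at most $N$ whose law does not depend on $f$ or $X$. Some ReLU SRN of width $c_0$ and some input satisfy*

$$\mathbb E\,(f_\mu(X)-\bar f(X))^2\ \ge\ \frac1N-\frac{120}{n!}.$$

The rate $\varepsilon^{-2}$ at exponentially small errors does not depend on high precision either.

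**Proposition 6.** *Let $c\ge c_0$ and $b\ge325$, let $n$ be sufficiently large, and let $2^{-n/50}\le\varepsilon\le1/10$. For $b$-bit networks of width $c$,*

$$N(n,\varepsilon)=\Omega\Big(\frac{n}{\varepsilon^2\log(1/\varepsilon)}\Big).$$

*In particular, exact invariance requires $2^{\Omega(n)}$ orderings.*

Both statements are proved in Appendix E.

## 4 Invariance to Higher-Order Dependencies

We now turn to dependencies of bounded order. Call an aggregator *$k$-ary* if it has the form

$$f(X)=\sum_{t_1<\dots<t_k}\psi(x_{t_1},\dots,x_{t_k}).\tag{4}$$

Unlike the pairs in [1], the positions need not be adjacent. Such sums are the Taylor coefficients of the residual recurrence $h_t=(I+\tau A(x_t))h_{t-1}$: the coefficient of $\tau^k$ in $h_n$ has the form (4).

A scheme has *strength $k$* if, for every sequence of $k$ distinct neighbors, the orderings that list them in this order have total weight $1/k!$. This is equivalent to $f_\mu=\bar f$ for every $k$-ary aggregator. One ordering and its reverse already give strength $2$.

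**Theorem 7.** *For every fixed $k\ge3$ and all $n\ge k$, the least size of a scheme of strength $k$ is $\Theta_k(n^{\lfloor k/2\rfloor})$.*

The construction is explicit. A doubling recursion gives signed $k$-wise independent labels in $[q]$ on $O(n^{\lfloor k/2\rfloor})$ points. Sorting by these labels gives pattern weights that are polynomials in $1/q$, and we extrapolate them to $1/q=0$. Appendix F contains the proof, and Table 1 collects our results.

**Table 1.** Optimal number of orderings, in the ranges stated in each result.

| Requirement | Orderings | Attained by |
|---|---|---|
| Error $\varepsilon$, real ReLU networks of fixed width | $\Theta(\min\{n^2/\varepsilon^2,n!\})$ | random orderings, or all orderings |
| Error $\varepsilon$, width $c$, $b$ bits | $\Theta(ncb/\varepsilon^2)$ | random orderings |
| Mean squared error $\varepsilon^2$ on each input | $\Theta(\min\{1/\varepsilon^2,n!\})$ | random orderings, or all orderings |
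| Exact, $k$-ary aggregators, $k\ge3$ | $\Theta(n^{\lfloor k/2\rfloor})$ | signed design |

## 5 Conclusion and Future Work

We have determined how many feature-independent orderings make a ReLU recurrent aggregator approximately invariant, and have shown that random orderings are optimal up to a constant. Designs can make dependencies of bounded order exactly invariant at low cost, but they cannot improve the worst-case rate for the full aggregator.

These are worst-case results, and a design may still help a particular trained network. Three questions remain open here. For real-valued GRUs and LSTMs we prove only the lower bound. At fixed width and precision, Proposition 6 leaves a factor $\log(1/\varepsilon)$ when $\varepsilon$ is superpolynomially small. Finally, Theorem 7 uses negative weights, so it does not determine the size of unweighted rankwise independent families.

## A Background

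The *pseudo-dimension* of a class of real functions is the largest $D$ for which there are points $\pi_j$ and thresholds $r_j$, $j\in[D]$, such that $(\mathbf 1[F(\pi_j)>r_j])_j$ takes all $2^D$ values as $F$ ranges over the class. We use three published results.

**Theorem A.1** (Warren's bound, in the form given in [27]). *If $m\ge p$, then $m$ real polynomials of degree at most $d$ in $p$ variables realize at most $(8edm/p)^p$ sign vectors in $\{-,0,+\}^m$.*

**Theorem A.2** ([10]). *Consider a class of $[-1,1]$-valued functions of pseudo-dimension $D$ on a finite probability space. With probability at least $1-\delta$, a sample of $O((D+\ln(1/\delta))/\varepsilon^2)$ independent points estimates the means of all these functions within $\varepsilon$.*

**Theorem A.3** ([28]). *Suppose that a real $m\times m$ matrix has unit diagonal and off-diagonal entries of absolute value at most $\eta$, where $1/\sqrt m\le\eta<1/4$. Then its rank is $\Omega(\log m/(\eta^2\log(1/\eta)))$.*

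## B Proof of Lemma 3

We first show that two sequences rarely share a digit $d_t$ after they have diverged.

**Lemma B.1.** *Suppose that $\omega,\omega'\in\Omega$ first differ at position $r$. For every $J\subseteq\{r,\dots,L\}$,*

$$\Pr[\,d_t(\omega)=d_t(\omega')\text{ for all }t\in J\,]\le(5/B)^{|J|}.$$

**Proof.** Let $i=\omega_r$, and condition on all $y_j$ with $j\ne i$. The element $i$ is either absent from $\omega'$ or occurs there after position $r$. Hence, for $t\ge r$,

$$\theta_t(\omega)-\theta_t(\omega')\equiv m_ty_i+e_t\pmod M,\qquad (1-1/B)B^{t-r}\le m_t\le B^{t-r},$$

where $m_t$ and $e_t$ are fixed integers.

Write $y_i=\sum_{j=1}^{L+1}\eta_jMB^{-j}$, where the $\eta_j$ are independent uniform base-$B$ digits. Let $y^{[j]}$ be the sum of the first $j$ terms. For $j=t-r+1$ we have $0\le m_t(y_i-y^{[j]})<M/B$. Equality of the two digits at time $t$ gives $|\theta_t(\omega)-\theta_t(\omega')|<M/B$, so it implies the event

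$$E_t:\quad |m_ty^{[j]}+e_t|_M<2M/B.$$

This event depends only on $\eta_1,\dots,\eta_j$.

Given $\eta_1,\dots,\eta_{j-1}$, the $B$ possible values of $m_ty^{[j]}+e_t$ form an arithmetic progression whose step lies between $(1-1/B)M/B$ and $M/B$. They are therefore at least $(1-1/B)M/B$ apart modulo $M$. At most five of them lie in an arc of length $4M/B$. Thus $\Pr[E_t\mid\eta_1,\dots,\eta_{j-1}]\le5/B$, and exposing the digits in order proves the lemma. $\square$

Using Lemma B.1, we now prove Lemma 3. Put $Z=\sum_\omega a_\omega H(\omega)$ and $\mathrm e(u)=\exp(2\pi\mathrm i u/M)$.

**Step 1: Fourier expansion.** Let $S=S_{[0,M/2)}$ be the square wave. Since $S(u+M/2)=-S(u)$, it has only odd frequencies. Also $T(u)=\frac1M\sum_{u'}S(u')S(u'+u)$. Therefore

$$T(u)=\sum_{k\in\mathbb Z_M,\ k\text{ odd}}\lambda_k\,\mathrm e(ku),\qquad \lambda_k\ge0,\qquad \sum_k\lambda_k=T(0)=1.\tag{5}$$

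The mean of $T^2$ is a trapezoidal sum for $\int_0^1(1-2x)^2dx$. By convexity it is at least $1/3$.

Define $v(\omega)\in\mathbb Z^n$ by $v(\omega)_i=B^{L-r}$ if $\omega_r=i$, and $v(\omega)_i=0$ if $i$ does not occur in $\omega$. Then $\zeta(\omega)\equiv\langle v(\omega),z\rangle\pmod M$.

**Step 2: Second moment.** Suppose that $kv(\omega)\equiv k'v(\omega')\pmod M$ with $k,k'$ odd. The coordinates of $v(\omega)$ and of $v(\omega')$ have the same odd sum, and $M$ is a power of two. Hence $k\equiv k'$, and then $\omega=\omega'$. It follows that

$$\mathbb E\,T(\zeta(\omega))T(\zeta(\omega'))=\mathbb E\,S(\zeta(\omega))S(\zeta(\omega'))=0\qquad(\omega\ne\omega').\tag{6}$$

The sign factor in Eq. (2) is independent of $z$, so $\mathbb EZ^2\ge\|a\|_2^2/3$.

**Step 3: Quadruples.** For $Q=(\omega^1,\dots,\omega^4)\in\Omega^4$, put

$$\alpha(Q)=\prod_{j}|a_{\omega^j}|\cdot\mathbb E\prod_{j}T(\zeta(\omega^j)),\qquad \gamma(Q)=\mathbb E\prod_j\prod_t\xi_{t,d_t(\omega^j)}.$$

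By Eq. (5), the expectation in $\alpha(Q)$ is nonnegative. Averaging over $\xi$ shows that $\gamma(Q)$ is the probability that, at every time $t$, the four digits form two equal pairs. The two pairs are allowed to coincide. Hence

$$\mathbb EZ^4\le\sum_Q\alpha(Q)\gamma(Q).$$

Call $Q$ *paired at time $s$* if its four prefixes of length $s$ form two equal pairs. Every quadruple is paired at time $0$, and a quadruple paired at time $s$ is paired at all earlier times.

**Step 4: Paired quadruples.** We claim that

$$\sum_{Q\text{ paired at time }s}\alpha(Q)\le3\cdot2^{L-s}\|a\|_2^4.\tag{7}$$

For a prefix $p$ of length $s$, let $\Omega_p$ be its set of extensions and let $a_p$ be the restriction of $a$ to $\Omega_p$. Put $G_p=\sum_{\omega\in\Omega_p}|a_\omega|T(\zeta(\omega))$. The coordinates of $v(\omega)+v(\omega')$ lie in $[0,M)$, so for odd $k$,

$$\mathbb E\Big|\sum_{\omega\in\Omega_p}|a_\omega|\,\mathrm e(k\zeta(\omega))\Big|^4=\sum_{u\in\mathbb Z^n}\Bigg(\sum_{\substack{\omega,\omega'\in\Omega_p\\ v(\omega)+v(\omega')=u}}|a_\omega a_{\omega'}|\Bigg)^2.$$

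The base-$B$ digits of the coordinates of $u$ determine the multiset $\{\omega_r,\omega'_r\}$ at every position $r$. The first $s$ positions are fixed, so each inner sum has at most $2^{L-s}$ terms. By Cauchy–Schwarz, the right side is at most $2^{L-s}\|a_p\|_2^4$. Eq. (5) and the triangle inequality in $L^4$ then give $\mathbb EG_p^4\le2^{L-s}\|a_p\|_2^4$.

There are three ways to split four sequences into pairs, and $\alpha\ge0$. So the left side of Eq. (7) is at most

$$3\sum_{p,p'}\mathbb E\,G_p^2G_{p'}^2\le3\Big(\sum_p(\mathbb EG_p^4)^{1/2}\Big)^2\le3\cdot2^{L-s}\|a\|_2^4.$$

**Step 5: Unpaired quadruples.** Suppose that $Q$ is not paired at time $s$, and put $\ell=L-s+1$. One of the four prefixes of length $s$, say that of $\omega^1$, differs from the other three.

If the digits form pairs at all times, then for some $j\in\{2,3,4\}$ we have $d_t(\omega^1)=d_t(\omega^j)$ at $\ell/3$ or more of the times $t\in\{s,\dots,L\}$. Apply Lemma B.1 and take a union bound over $j$ and the set of times. Since $5/B\le8^{-3}$,

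$$\gamma(Q)\le3\cdot2^\ell(5/B)^{\ell/3}\le3\cdot4^{-\ell}.\tag{8}$$

**Step 6: Conclusion.** By Eq. (7), the quadruples paired at time $L$ contribute at most $3\|a\|_2^4$. By Eqs. (7) and (8), those paired at time $s-1$ but not at time $s$ contribute at most $3\cdot2^\ell\cdot3\cdot4^{-\ell}\|a\|_2^4$. Summing over $\ell\ge1$ gives $\mathbb EZ^4\le12\|a\|_2^4$. For $a\neq0$, Hölder's inequality now yields

$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{\|a\|_2}{\sqrt{27\cdot12}}=\frac{\|a\|_2}{18}.\qquad\square$$

## C Proof of Lemma 4

We first build a machine from three kinds of integer-valued units. A *form* is an integer affine function of the previous state and the current feature.

- A *linear unit* takes the value of a form that is nonnegative on all runs under consideration.
- A *threshold unit* takes the value $\mathbf 1[A\ge0]$ for a form $A$.
- A *load unit* equals a specified feature coordinate at one specified step $\tau\in\{1,2,3\}$, and is $0$ at all other steps.

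A quantity is *available at time $t$* if it is a fixed integer affine function of the state at time $t$. It can then be used in the forms of step $t+1$. Units start at $0$ unless stated otherwise.

### C.1 The Machine

**Bit streams.** Put $m=L+3$. A stream consists of a linear unit $r$, a threshold unit $o$ and possibly a load unit $\lambda$, with

$$r_t=2r_{t-1}-2^mo_{t-1}+\lambda_{t-1},\qquad o_t=\mathbf 1[r_t\ge2^{m-1}].$$

Both updates use the same form up to a constant, so they take one step together. An $m$-bit word in $r$ is emitted through $o$, most significant bit first, followed by zeros.

There are two ways to supply the word. Placing it in the initial state lets us prescribe $o_0,\dots,o_{L+2}$. Loading it at step $\tau\le3$ lets the $\tau$-th neighbor prescribe $o_4,\dots,o_{L+3}$. Below, all unspecified bits are zero.

**The cell sign.** For each residue $j$ modulo $g$, use streams $P^j$ and $Q^j$, loaded at steps $1$ and $2$ respectively. Use one more stream $R$, loaded at step $3$. Each stream has its own feature coordinate. Choose these coordinates so that, for $0\le k<L$,

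$$P^j_{4+k}=\mathbf 1[s(\omega_1,j,k)=-1],\qquad Q^j_{4+k}=\mathbf 1[\omega_2\equiv j \bmod g],\qquad R_{4+k}=\mathbf 1[\omega_3\equiv k\bmod L].$$

For each $j$, a threshold unit computes the conjunction of $P^j$, $Q^j$ and $R$ one step later. These units fire exactly once in total if $s(C(\omega))=-1$, and never otherwise. None fires after time $L+4$.

**The product of signs.** One feature coordinate of neighbor $i$ holds $y_i$. Use a linear unit $\Theta_t=B\theta_{t-1}+y_{\pi(t)}$ and threshold units $\mathbf 1[\Theta_t\ge jM]$ for $j\in[B]$. Since $0\le\Theta_t<(B+1)M$, the residue

$$\theta_t=\Theta_t-M\sum_{j=1}^B\mathbf 1[\Theta_t\ge jM]$$

is available at time $t$. Further units compare $\theta_t$ with the multiples of $M/B$. They make each indicator $\mathbf 1[d_t=d]$ available at time $t+1$.

For each $d$, a stream placed in the initial state emits $\mathbf 1[\xi_{t,d}=-1]$ at time $t+1$, for $t\in[L]$. A threshold unit takes its conjunction with $\mathbf 1[d_t=d]$. These units fire once for each $t\in[L]$ with $\xi_{t,d_t}=-1$.

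**The interval.** A second accumulator, driven by the $z_i$, makes $\zeta(\omega)$ available at time $L$. Two threshold units make $\mathbf 1[\zeta(\omega)\notin I]$ available at time $L+1$. Take its conjunction with a stream that emits a single $1$, at time $L+1$.

**Parity.** Let $e_t\in\{0,1,2,3\}$ be the sum of all conjunction units at time $t$. Maintain

$$p_t=(p_{t-1}+e_{t-1})\bmod2=\sum_{j=1}^4(-1)^{j-1}\mathbf 1[p_{t-1}+e_{t-1}\ge j].$$

The total number of firings equals the number of negative factors in Eq. (3). Thus $1-2p_t=F(\omega)$ for all $t\ge L+5$, and in particular for $t=n$.

The machine has $O(g+B)$ units and uses $2g+3$ feature coordinates.

### C.2 Simulation by Recurrent Networks

We represent each unit by an affine function of at most two neurons. These affine functions are absorbed into the next step and into the readout.

A chain of three more neurons supplies the flags $\chi=\mathbf 1[t=\tau]$ for $\tau=1,2,3$. The first neuron starts at $1$ and has no incoming weights, and each of the others copies its predecessor. After rescaling, these flags are exact for any activation with $\varphi(0)=0$ and $\varphi(1)\ne0$.

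For ReLU, represent linear, threshold and load units by

$$\varphi(A),\qquad \varphi(A+1)-\varphi(A),\qquad \varphi\big(x-2^m(1-\chi)\big).$$

These formulas are exact on our integer values. All parameters, features and states have absolute value at most $2BM=2^{12L+25}$.

For $\varphi=\tanh$ or $\varphi=\tanh\circ\tanh$, use a small parameter $\eta>0$ and the expressions

$$\frac{\varphi(\eta A)}\eta,\qquad \frac12+\frac{\varphi((A+1/2)/\eta)}{2\varphi(\infty)},\qquad \frac{\varphi(\eta x-(1-\chi)/\eta)-\varphi(-(1-\chi)/\eta)}\eta.$$

As $\eta\to0$, the first converges to $A$ locally uniformly. The second converges to the correct bit uniformly near each integer. The third converges to $\chi x$, because $\varphi'(0)=1$ and $\varphi'$ vanishes at infinity. Induction on $t$ shows that the output converges to $F$ on each of the finitely many orderings.

Finally, let the gate biases tend to $\pm\infty$. A GRU whose reset gate is open and whose update gate replaces the state tends to a tanh SRN. An LSTM with open input and output gates and a closed forget gate tends to an SRN with activation $\tanh\circ\tanh$. In all cases the width is at most $c_0g$ for an absolute constant $c_0$. $\square$

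## D Proofs of Theorems 1 and 2

### D.1 Lower Bounds

**Lemma D.1.** *Let $3\le L\le n-5$, $1\le g\le n$ and $K=ngL$. If a scheme of size $N$ has error at most $\varepsilon\le1/2$ on all probes, then*

$$N\ge\min\{|\Omega|/8,\ 2^{-19}K/\varepsilon^2\}.$$

**Proof.** Assume that $N\le|\Omega|/8$. Let $\nu$ be the image of the scheme under the map $\pi\mapsto(\pi(1),\dots,\pi(L))$, and put $a_\omega=\nu(\omega)-1/|\Omega|$. Then $|\langle a,F\rangle|\le\varepsilon$ for every probe $F$. Write $a_C$ for the restriction of $a$ to the cell $C$.

We first bound $\sum_C\|a_C\|_2$ from above. By Lemma 3, there are $y,z,\xi$ such that

$$\sum_C|\langle a_C,H\rangle|\ge\frac1{18}\sum_C\|a_C\|_2.$$

Let $s(C)$ be the sign of $\langle a_C,H\rangle$, chosen arbitrarily if this is zero. The sets $I_\tau=\{u:T(u)\ge\tau\}$ are cyclic intervals, and $T$ is the average of $S_{I_\tau}$ over uniform $\tau\in[-1,1]$. So $\omega\mapsto s(C(\omega))H(\omega)$ is a convex combination of probes. Hence

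$$\sum_C\|a_C\|_2\le18\varepsilon.\tag{9}$$

We next bound the same sum from below. Since $n\ge8$, the uniform measure of each cell is at most

$$\frac{\lceil n/g\rceil\lceil n/L\rceil}{n(n-1)(n-2)}\le\frac8K.$$

Call a cell *light* if it contains at most $64N/K$ points of the support of $\nu$. At most $K/64$ cells are not light, so the light cells have uniform measure at least $7/8$.

The probes with $\xi\equiv1$ and $I=\mathbb Z_M$ show that $\sum_C|\sum_{\omega\in C}a_\omega|\le1/2$. Thus the light cells have total $\nu$-weight at least $3/8$. Let $\Lambda$ be the set of support points in light cells. Applying Cauchy–Schwarz in each cell gives

$$\frac14\le\frac38-\frac N{|\Omega|}\le\sum_{\omega\in\Lambda}a_\omega\le\sqrt{\frac{64N}K}\ \sum_C\|a_C\|_2.$$

With Eq. (9), this yields $\sqrt{K/N}\le576\,\varepsilon$. Since $576^2<2^{19}$, the lemma follows. $\square$

By Lemma 4, an error bound on any of our network classes passes to the probes, provided that the width and precision suffice. For the smooth architectures this follows by taking limits.

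**Lower bound in Theorem 1.** For $n\le7$, the claim follows from $N\ge1$. For $n\ge8$, take $g=1$ and $L=n-5$. Then $|\Omega|=n!/120$ and $K\ge3n^2/8$, so Lemma D.1 gives the stated bound. $\square$

**Lower bound in Theorem 2.** Take $g=\lfloor c/c_0\rfloor$ and $L=\lfloor b/13\rfloor$. Then $3\le L\le n-5$, $12L+25\le b$ and $K=\Theta(ncb)$. Moreover,

$$K/\varepsilon^2\le n^{3+b/50}\le n^{L/2}\le(n/2)^L\le|\Omega|.$$

So the minimum in Lemma D.1 is $2^{-19}K/\varepsilon^2$. $\square$

### D.2 Upper Bounds

Regard $\pi\mapsto f(X_\pi)$ as a function on $\mathcal S_n$. It is specified by $p=nc+2c^2+3c+1$ numbers, namely the features and the parameters.

**Upper bound in Theorem 2.** There are at most $2^{(b+2)p}=2^{O(ncb)}$ such functions. By Hoeffding's inequality and a union bound, $O((ncb+\ln(1/\delta))/\varepsilon^2)$ random orderings suffice with probability at least $1-\delta$. $\square$

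**Upper bound in Theorem 1.** Fix an ordering $\pi$ and a threshold $r$. For each of the $2^{nc}$ activation patterns, every pre-activation and the unclipped readout are polynomials of degree at most $n+2$ in the $p$ numbers. So the event $f(X_\pi)>r$ is determined by the signs of at most $(nc+1)2^{nc}$ such polynomials.

If $D\ge p$ pairs $(\pi,r)$ are shattered, Theorem A.1 gives

$$2^D\le\big(8e(n+2)(nc+1)2^{nc}D/p\big)^p.$$

Thus $D/p\le O(nc)+\log_2(D/p)$, and the pseudo-dimension is $O(ncp)=O_c(n^2)$. Theorem A.2 proves the assertion about random orderings. The uniform scheme gives $N(n,\varepsilon)\le n!$. $\square$

## E Proofs of Corollary 5 and Proposition 6

**Proof of Corollary 5.** Take $g=1$ and $L=n-5$, and consider the probes $F_z(\omega)=S(\zeta(\omega))$. For each outcome of $\mu$, define $\nu$ and $a$ as in Lemma D.1. By Eq. (6) and Cauchy–Schwarz,

$$\mathbb E_z\langle a,F_z\rangle^2=\|a\|_2^2=\|\nu\|_2^2-\frac1{|\Omega|}\ge\frac1N-\frac{120}{n!}.$$

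Average over $\mu$, fix a value of $z$ that attains at least the mean, and apply Lemma 4. $\square$

**Proof of Proposition 6.** We adapt the rank argument for small-bias spaces in [28]. For $A\subseteq[n]$, let

$$F_A(\pi)=(-1)^{\#\{t\text{ odd}\,:\,\pi(t)\in A\}}.$$

Give neighbor $i$ the feature $\mathbf 1[i\in A]$. Then $F_A$ is computed with two bits of state, one for the parity of $t$ and one for the running sign. Each update is a Boolean function of three bits, hence a sum of at most eight conjunctions. By Appendix C.2, $F_A$ is realized in our class, after enlarging $c_0$ if necessary. Also $F_AF_{A'}=F_{A\triangle A'}$.

Under a uniform ordering, the neighbors at odd positions form a uniform set of size $\lceil n/2\rceil$. Parseval's identity on the cube gives

$$\sum_A(\mathbb EF_A)^2=2^n\Big/\binom n{\lceil n/2\rceil}\le n+1.$$

The mean $\mathbb EF_A$ depends only on $|A|$. If $n/4\le|A|\le3n/4$, then $\binom n{|A|}\ge2^{n/4}$, and so $|\mathbb EF_A|\le\sqrt{n+1}\,2^{-n/8}\le\varepsilon$ for large $n$.

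A random choice and Hoeffding's inequality give $m=\lfloor2^{n/20}\rfloor$ sets whose pairwise symmetric differences all have size in $[n/4,3n/4]$. For a scheme $\mu$ with error at most $\varepsilon$, consider the matrix indexed by these sets with entries $\sum_\pi\mu(\pi)F_A(\pi)F_{A'}(\pi)$. It has unit diagonal and off-diagonal entries of absolute value at most $2\varepsilon$. Its rank is at most the size of $\mu$. Theorem A.3 completes the proof. $\square$

## F Proof of Theorem 7

### F.1 Upper Bound

Fix $q\ge1$. Let $A_k(n)$ be the least support size of a signed measure on $[q]^n$ of total mass $1$ whose marginal on every set of at most $k$ coordinates is uniform. Projection shows that $A_k(n)$ is nondecreasing in $n$.

**Lemma F.1.** *$A_k(n)=O_{k,q}(n^{\lfloor k/2\rfloor})$.*

**Proof.** We have $A_0(n)=1$, $A_1(n)\le q$ and $A_k(1)\le q$. For $k\ge2$, group $2m$ coordinates into $m$ pairs. On $[q]^2$, write the uniform measure as $D+\Delta$, where $D$ is uniform on the diagonal. Both marginals of $\Delta$ vanish. The uniform measure on $[q]^{2m}$ equals

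$$\sum_{J\subseteq[m]}\Delta^{\otimes J}\otimes D^{\otimes([m]\setminus J)}.$$

Take the marginal on a set $Y$ of at most $k$ coordinates. The term indexed by $J$ vanishes unless $Y$ contains both coordinates of every pair in $J$. In that case $|J|\le k/2$, and $Y$ meets at most $k-2|J|$ other pairs.

We may therefore discard the terms with $|J|>k/2$. In each remaining term, we replace $D^{\otimes([m]\setminus J)}$ by a smallest signed measure on $[q]^{[m]\setminus J}$ with uniform marginals of order $k-2|J|$, with every coordinate duplicated. No marginal on $k$ or fewer coordinates changes. Hence

$$A_k(2m)\le A_k(m)+\sum_{j=1}^{\lfloor k/2\rfloor}\binom mjq^{2j}A_{k-2j}(m).$$

By induction on $k$, the sum is $O_{k,q}(m^{\lfloor k/2\rfloor})$. Summing over powers of two proves the lemma. $\square$

For labels $z\in[q]^n$, list the neighbors by increasing label and break ties by increasing index. Let $\mu_q$ be the image under this map of the measure from Lemma F.1.

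Fix distinct neighbors $i_1,\dots,i_k$, and let $d$ be the number of indices $j$ with $i_j>i_{j+1}$. These neighbors are listed in the given order exactly when $z_{i_1}\le\dots\le z_{i_k}$, with strict inequality at those $d$ places. The event involves only $k$ labels, so its $\mu_q$-weight is

$$q^{-k}\binom{q+k-1-d}k=\frac1{k!}\prod_{j=0}^{k-1}\Big(1+\frac{j-d}q\Big).$$

The factor with $j=d$ equals $1$. So this is a polynomial in $1/q$ of degree at most $k-1$, with constant term $1/k!$.

Lagrange interpolation gives numbers $\kappa_1,\dots,\kappa_k$ such that $\sum_{q=1}^k\kappa_qP(1/q)=P(0)$ for every polynomial $P$ of degree at most $k-1$. In particular $\sum_q\kappa_q=1$. Thus $\sum_q\kappa_q\mu_q$ is a scheme of strength $k$ and size $O_k(n^{\lfloor k/2\rfloor})$. $\square$

### F.2 Lower Bound

We use a rank argument, as in [14, 15], and check that it allows negative weights. Suppose that $F_1,\dots,F_R$ are linearly independent functions on $\mathcal S_n$, and that each product $F_iF_j$ depends only on the relative order of at most $k$ neighbors. For a scheme $\mu$ of strength $k$, the matrix with entries $\sum_\pi\mu(\pi)F_i(\pi)F_j(\pi)$ equals the Gram matrix under the uniform measure. It has rank $R$, so $\mu$ has size at least $R$.

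For $k=3$, take $F_i=\mathbf 1[i\text{ precedes }n]$ for $i<n$. These functions are independent, because any subset of $[n-1]$ can be the set of predecessors of $n$. So the size is at least $n-1$.

For $k\ge4$, put $h=\lfloor k/2\rfloor\ge2$. For each $h$-set $I=\{i_1<\dots<i_h\}$, let $F_I$ indicate that $I$ is listed in increasing order. To prove independence, we construct a dual family of signed sums $\rho_I$ of orderings.

Start with $i_1$, and attach $i_2,\dots,i_h$ in turn, each either at the right end with sign $+1$ or at the left end with sign $-1$. Then append the remaining neighbors in a fixed order. Let $\rho_I$ be the sum of the resulting $2^{h-1}$ orderings, each weighted by the product of its signs. Only the choice of all right ends lists $I$ increasingly, so $\langle\rho_I,F_I\rangle=1$.

If $J\ne I$ is another $h$-set, pick $i_j\in I\setminus J$. Reverse the choice made for $i_j$, or the choice made for $i_2$ if $j=1$. This changes the sign and preserves the relative order of all neighbors other than $i_j$. Hence $\langle\rho_I,F_J\rangle=0$.

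The functions $F_I$ are therefore independent, and every scheme of strength $k$ has size at least $\binom n{\lfloor k/2\rfloor}$. $\square$
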